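# Quantile regression on inactivity time under cluster-specific censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

The inactivity time is the time from an event to a later landmark. Regression on its quantiles has relied on one censoring distribution for all subjects, although follow-up and risk often vary together across centers, families or matched sets. We allow each cluster its own unknown censoring distribution and each subject an unknown probability of failing by the landmark. Only the regression quantiles of inactivity time are common to the clusters. We determine how large the clusters must be.

If the model holds at all quantile levels, its densities are bounded away from zero and infinity, and a positivity condition holds, then two subjects per cluster identify it. One subject does not suffice. For bounded covariates, a smooth model and a bounded censoring density, a pairwise estimator converges at the root-$n$ rate without estimating any censoring distribution.

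If any interval of levels is left unspecified, as in the usual single-quantile model, no cluster size guarantees identification. For one level and $n$ clusters of size $m$, over a sufficiently large class with bounded covariates, densities bounded above and below, and uniformly positive follow-up, the minimax rate is $(nm)^{-1/2}+e^{-\Theta(m)}$. The parametric rate then requires $m$ to be at least of order $\log n$.

## 1 Introduction

Summaries of time-to-event data that are expressed in units of time are often easier to communicate than hazards. One such summary is the inactivity time $t_0-T$ of a subject whose event occurs before a landmark $t_0$ (Balmert and Jeong, 2017). Balmert, Li, Peng and Jeong (2020) introduced a log-linear model for one of its quantiles. They weighted each observed event by the inverse of a Kaplan–Meier estimate of a common censoring distribution, and left random effects for future research.

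Cluster effects make the common censoring distribution doubtful. A center that treats sicker patients may also lose more of them to follow-up. Censoring is then informative in the pooled sample, even if it is uninformative in every center. In small clusters the censoring distributions cannot be estimated separately, so they are infinite-dimensional incidental parameters in the sense of Neyman and Scott (1948). For proportional hazards, a stratified partial likelihood overcomes this difficulty with only two subjects per cluster (Holt and Prentice, 1974). It is natural to ask whether a time-scale summary can be equally robust.

The answer depends on the set of levels at which the model is imposed. Under the regularity conditions of Section 3, the smallest cluster size that guarantees identification is two if that set is dense in $(0,1)$. For every other set, no finite size is enough. The positive result rests on an exact identity for a pair of subjects. The negative result rests on two populations with different regression coefficients whose clusters have exactly the same observable distribution.

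Quantile regression under censoring has a large literature. Ying, Jung and Wei (1995) and Jung, Jeong and Bandos (2009) used a common censoring distribution, and Wang and Wang (2009) and Leng and Tong (2013) used local Kaplan–Meier estimates. Portnoy (2003), Peng and Huang (2008) and Huang (2010) need no censoring model, because their models determine the hazard up to the quantile of interest. An inactivity model does not, since it leaves the probability of failing by $t_0$ free. Wu and Yin (2013) modeled the corresponding probability parametrically in cure rate regression.

For clustered data, Yin and Cai (2005) studied marginal quantiles, Wang and Fygenson (2009) fixed censoring points, and Galvao, Lamarche and Lima (2013) long panels. Identified sets in short panels were studied by Khan, Ponomareva and Tamer (2016), Chesher, Rosen and Zhang (2026), and Khan and Tamer (2026). Eliminating cluster effects by exact moment identities is the idea of functional differencing (Bonhomme, 2012). To our knowledge, none of this work determines the cluster size needed when the censoring distribution itself is the incidental parameter.

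Section 2 introduces the model. Section 3 gives the pairwise estimating function and its properties. Section 4 gives the impossibility results and the rate for a single level. An example follows in Section 5 and concluding remarks in Section 6.

## 2 Quantile Inactivity Time Function in Clusters

We observe $n$ independent and identically distributed clusters of size $m$, and suppress the cluster index when possible. Member $j$ has a continuous event time $T_j>0$, a censoring time $C_j$ and covariates $Z_j=(1,X_j^\top)^\top$, where $X_j\in\mathbb R^d$. The data are $Y_j=\min(T_j,C_j)$, $\Delta_j=I(T_j\le C_j)$ and $Z_j$. Members are labeled at random, so they are exchangeable. We assume that $E(Z_1Z_1^\top)$ is nonsingular.

Each cluster has an effect $U$ of arbitrary dimension. It includes the covariates and is otherwise unobserved. Given $U$, the $2m$ event and censoring times are independent, and we write
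$$G(t)=P(C_j\ge t\mid U),\qquad p_j=P(T_j\le t_0\mid U).$$
The function $G$ is common to the members of a cluster. No model is imposed on the joint distribution of $G$, $p_1,\dots,p_m$ and the covariates. In particular $G$ may be degenerate, which covers a censoring time shared by the whole cluster.

For a nonempty set of levels $\Lambda\subset(0,1)$, the model is
$$\lambda\text{-percentile}\{\log(t_0-T_j)\mid T_j\le t_0,\ U\}=\beta(\lambda)^\top Z_j,\qquad\lambda\in\Lambda.\tag{1}$$
The model of Balmert et al. (2020) has $\Lambda=\{\lambda\}$ and a nonrandom $G$. We call a distribution of $(U,T_1,C_1,\dots,T_m,C_m)$ with the above properties a *structure*.

When $\Lambda=(0,1)$, model (1) states that
$$P(T_j\le t\mid U)=p_jF(t\mid Z_j),\qquad 0\le t\le t_0,\tag{2}$$
where $F=F_\beta$ is defined by $F_\beta\{t_0-\exp(\beta(\lambda)^\top z)\mid z\}=1-\lambda$. The cluster may then affect whether a subject fails by $t_0$, but not the timing given failure and covariates. A dense $\Lambda$ also determines the conditional distribution and gives (2). We write $f=f_\beta$ for the density of $F$.

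Throughout, $c$ and $C$ are positive constants that may change from line to line.

## 3 Estimation and Inference

Let $\Lambda=(0,1)$ and fix $m\ge2$. For a candidate coefficient process $b$ and $t\le t_0$, define
$$A_j(t)=\frac{\Delta_jI(Y_j\le t)}{f_b(Y_j\mid Z_j)},\qquad B_j(t)=\min(Y_j,t)+\frac{\Delta_jI(Y_j\le t)F_b(Y_j\mid Z_j)}{f_b(Y_j\mid Z_j)}.$$
Given $U$, the observed events have density $p_jfG$ and the probability of being at risk is $(1-p_jF)G$. At $b=\beta$ we therefore have
$$E\{A_j(t)\mid U\}=p_j\int_0^tG(s)\,ds,\qquad E\{B_j(t)\mid U\}=\int_0^tG(s)\,ds .$$
The second term of $B_j$ restores, on average, the follow-up time that is hidden by events. It does so whatever the value of $p_j$. For $j\ne k$ and any $\sigma,\tau\in[0,t_0]$, conditional independence gives
$$E\{A_j(\sigma)B_k(\tau)-A_j(\tau)B_k(\sigma)\mid U\}=0.\tag{3}$$
This identity involves none of $G$, $p_j$ and $p_k$.

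Let $\omega=(\gamma,\tau,\mathcal R)$, where $\gamma\in\mathbb R^{d+1}$, $\tau\in[0,t_0]$ and $\mathcal R$ is a rectangle in $\mathbb R^{2d}$. Put $\sigma_j=\{t_0-\exp(\gamma^\top Z_j)\}_+$ and
$$\psi(b,\omega)=\frac1{m(m-1)}\sum_{j\ne k}I\{(X_j,X_k)\in\mathcal R\}\{A_j(\sigma_j)B_k(\tau)-A_j(\tau)B_k(\sigma_j)\}.$$
Let $Q_n(b,\omega)$ be the average of $\psi$ over clusters and $Q(b,\omega)$ its expectation. Write $\|Q_n(b)\|=\sup_\omega|Q_n(b,\omega)|$. The estimator $\hat\beta$ minimizes $\|Q_n(b)\|$, up to $n^{-1}$, over the class $\mathcal B$ in the following conditions.

**(C1)** For some $c_0>0$, $P(T_1\le t_0<T_2,\ C_1\wedge C_2\ge t_0\mid Z_1,Z_2)\ge c_0$ almost surely.

**(C2)** Given $(Z_1,Z_2)$, $C_1$ has a uniformly bounded density on $[0,t_0)$.

**(C3)** The covariates lie in a compact convex set $\mathcal X$, and $\beta\in\mathcal B$. Here $\mathcal B$ consists of all $b$ for which $F_b(\cdot\mid z)$ is a distribution function on $[0,t_0]$ for each $x\in\mathcal X$, $f_b\ge1/L$, and all derivatives of $F_b$ in $(t,x)$ up to order $q$ are bounded by $L$. The constant $L$ is fixed, and $q\ge3$ is an integer larger than $(d+3)/2$.

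For inference we perturb the clusters, as in Jin, Ying and Wei (2001). Let $\xi_1,\dots,\xi_n$ be independent unit exponential variables. Let $\hat c$ be the conditional $(1-\alpha)$-quantile of $\sup_\omega|n^{-1}\sum_i(\xi_i-1)\psi_i(\hat\beta,\omega)|$ given the data, and set $\mathcal C=\{b\in\mathcal B:\|Q_n(b)\|\le\hat c\}$.

**Theorem 1.** *Let $\Lambda=(0,1)$, and let $m\ge2$ be fixed.*

1. *Suppose (C1) holds. Among structures whose densities $f$ are bounded away from zero and infinity, the distribution of the observed cluster determines $\beta$.*
2. *Under (C1)–(C3), $\sup_{0<\lambda<1}\lambda\,|\hat\beta(\lambda)-\beta(\lambda)|=O_p(n^{-1/2})$.*
3. *Under (C1)–(C3), $\liminf_nP(\beta\in\mathcal C)\ge1-\alpha$, and $\sup_{b\in\mathcal C}\sup_\lambda\lambda\,|b(\lambda)-\beta(\lambda)|=O_p(n^{-1/2})$.*

Conditions (C1) and (C2) concern averages over clusters. Individual clusters may have no events or no follow-up. Neither $G$ nor $p_j$ needs to depend smoothly on the covariates. The factor $\lambda$ appears because the logarithm of the inactivity time diverges as $\lambda\to0$.

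Part 1 is proved in Appendix A. Its proof identifies $F(\cdot\mid z)$ without using linearity. Parts 2 and 3 are proved in Appendix B.

## 4 Necessary Cluster Size

Let $\mathcal P_L$ be the class of structures satisfying (1) and the following conditions:

- Given $U$, each $T_j$ has a density between $1/L$ and $L$ on $[0,t_0]$.
- $P(Y_j\ge t_0\mid U)\ge1/L$, and $G$ is continuous on $[0,t_0)$.
- $|Z_j|\le L$, and the eigenvalues of $E(Z_1Z_1^\top)$ are at least $1/L$.

The next theorem shows that both the second subject and the full range of levels are needed.

**Theorem 2.** *Fix any bounded covariate distribution with nonsingular $E(ZZ^\top)$, and let the members of a cluster share their covariates. Given $t_0$ and $\Lambda$, the following statements hold for all sufficiently large $L$.*

1. *Let $m=1$ and $\Lambda=(0,1)$. There are two structures in $\mathcal P_L$, with coefficients in $\mathcal B$, that have the same observed distribution although every coefficient differs at every level.*
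2. *Suppose $\Lambda$ is not dense in $(0,1)$. For every $m\ge1$ there are two structures in $\mathcal P_L$ that have the same distribution of the observed cluster and satisfy*
$$|\beta_k^+(\lambda)-\beta_k^-(\lambda)|\ge c\,\lambda(1-\lambda)\,3^{-m},\qquad\lambda\in\Lambda,\quad k=0,\dots,d .$$
*The constant $c$ does not depend on $m$. For $m\ge2$ both structures satisfy (C1) and (C2).*

Part 1 is in the spirit of Robins and Ritov (1997). Part 2 shows that the obstruction survives any fixed amount of replication and any number of clusters. Its proof matches the moments of two mixing distributions, a familiar device for lower bounds (Lepski, Nemirovski and Spokoiny, 1999). The additional difficulty here is that (1) must hold exactly in every cluster, and not just on average. A random rotation of the hazard achieves this.

For a single level, the exponential order in Theorem 2 is correct. Let $\hat G_i$ be the Kaplan–Meier estimator of the censoring distribution in cluster $i$, and put $W_{ij}=\Delta_{ij}I(Y_{ij}\le t_0)/\hat G_i(Y_{ij}-)$. Let $\check\beta$ minimize
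$$\sum_{i,j}W_{ij}\,\rho_\lambda\{\log(t_0-Y_{ij})-b^\top Z_{ij}\},\qquad\rho_\lambda(u)=u\{\lambda-I(u<0)\}.$$
This is the estimator of Balmert et al. (2020) with stratified weights.

**Theorem 3.** *Let $\Lambda=\{\lambda\}$, and let $L$ be sufficiently large. There are positive constants $c_1,c_2,c_3$, not depending on $n$ or $m$, with the following properties.*

1. *For all $n$ and $m$, every estimator $\tilde\beta$ satisfies*
$$\sup_{P\in\mathcal P_L}P\big[|\tilde\beta-\beta(\lambda)|\ge c_1\{(nm)^{-1/2}+3^{-m}\}\big]\ge c_2 .$$
2. *As $n,m\to\infty$, $\check\beta-\beta(\lambda)=O_p\{(nm)^{-1/2}+e^{-c_3m}\}$, uniformly over $\mathcal P_L$.*

Thus the rate $(nm)^{-1/2}$ is attainable when $m$ exceeds a large multiple of $\log n$. It is unattainable when $m$ is below a small multiple of $\log n$. Theorems 2 and 3 are proved in Appendices C and D.

## 5 Example

Take $t_0=15$ years and no covariates. Suppose that event times before $t_0$ are uniform in every cluster, so the median lost lifespan is 7.5 years. In half of the clusters $p_j=0.8$ and follow-up stops at 7.5 years. In the other half $p_j=0.2$ and follow-up is complete.

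The pooled Kaplan–Meier estimator of the probability of failure converges to $1/4$ at 7.5 years. After that time only low-risk subjects remain, and a fraction $1/9$ of them fail. The limit at 15 years is therefore $1/4+(3/4)(1/9)=1/3$. Half of this value is reached at 5 years, so the pooled estimator of the median lost lifespan converges to 10 years.

Condition (C1) holds because of the low-risk clusters. By part 1 of Theorem 1, clusters of size two identify the correct value of 7.5 years, without any record of the cluster types.

## 6 Conclusions

Under the conditions of Theorem 1, the inactivity quantile process shares an important property of the stratified Cox model. It can be estimated from pairs at the parametric rate while censoring varies freely between clusters. A model for a single quantile has no such guarantee at any fixed cluster size. Lemma 2 in Appendix C shows that this failure also affects a common survival probability, median survival time or residual life quantile, when nothing else about the event distribution is common to the clusters.

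The positive result assumes that the inactivity distribution has no cluster effect and that censoring is identically distributed within clusters. The criterion defining $\hat\beta$ is not convex, and we have not derived a normal limit for $\hat\beta$ or studied its finite-sample behavior. The constants in the two exponents of Theorem 3 do not match. Efficient estimation and the exact exponent remain open.

## Appendix A: Identification from Pairs

Let $\tilde F(t\mid z)$ be any family of distribution functions on $[0,t_0]$ with densities $\tilde f$ bounded away from zero and infinity. Use it in place of $F_b$ in Section 3. A subscript $j$ on a function denotes evaluation at $Z_j$. Define $r=f/\tilde f$ and
$$\mathcal Tr(t)=1-F(t)+\tilde F(t)r(t)=\int_0^{t_0}r(t\vee v)\,d\tilde F(v).$$
Given $U$, the means of $A_1(t)$ and $B_2(t)$ are the integrals over $[0,t]$ of $p_1r_1G$ and $(1-p_2+p_2\mathcal Tr_2)G$, respectively. Put
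$$w_1(s,t)=E\{p_1G(s)G(t)\mid Z_1,Z_2\},\qquad w_2(s,t)=E\{p_1p_2G(s)G(t)\mid Z_1,Z_2\}.$$
These functions are symmetric in $(s,t)$. Condition (C1) gives $w_1-w_2\ge c_0$, and $w_1\le1$. Hence
$$w_1\ge c_0,\qquad 0\le w_2\le\bar\pi w_1,\qquad\bar\pi=1-c_0<1.\tag{4}$$
The expectation of $\psi$ is
$$E\Big[I\{(X_1,X_2)\in\mathcal R\}\int_0^{\sigma_1}\!\!\int_0^\tau M(s,t)\,dt\,ds\Big],\tag{5}$$
where
$$M(s,t)=r_1(s)\{w_1-w_2+w_2\mathcal Tr_2(t)\}-r_1(t)\{w_1-w_2+w_2\mathcal Tr_2(s)\}.$$

We claim that if (5) vanishes for all $\omega$, then $\tilde F(\cdot\mid z)=F(\cdot\mid z)$ for almost every $z$. Constant values of $\sigma_1$ are allowed, so $M=0$ almost everywhere. With $\pi=w_2/w_1$, this means
$$\frac{r_1(s)}{r_1(t)}=\frac{1-\pi+\pi\mathcal Tr_2(s)}{1-\pi+\pi\mathcal Tr_2(t)}.$$
Let $l_j$ and $u_j$ be the essential infimum and supremum of $r_j$. Since $\int r_j\,d\tilde F_j=1$, we have $l_j\le1\le u_j$. Also $\mathcal Tr_2\in[l_2,u_2]$ almost everywhere. Therefore
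$$\frac{u_1}{l_1}\le\frac{1-\bar\pi+\bar\pi u_2}{1-\bar\pi+\bar\pi l_2}\le\frac{u_2}{l_2},$$
and the last inequality is strict unless $l_2=u_2=1$. This is a contraction in the projective metric of Birkhoff (1957). By exchangeability, the same statement holds with the two members interchanged. Thus $r_1=r_2=1$ almost everywhere, which proves the claim.

Now suppose that a second structure, with family $\tilde F$, has the same observed distribution. Identity (3) for that structure makes (5) vanish. Hence $\tilde F=F$, and nonsingularity of $E(Z_1Z_1^\top)$ gives equality of the coefficients. This proves part 1 of Theorem 1. ∎

## Appendix B: Convergence Rate of $\hat\beta$ and Validity of the Perturbation

Let $\mathcal S$ be the support of $Z_1$, and let $\|\cdot\|_\infty$ be the supremum over $[0,t_0]\times\mathcal S$. Primes denote derivatives in time.

**Lemma 1.** *Under (C1)–(C3), there is a constant $C$, depending on the true structure, such that $\|F_b-F\|_\infty\le C\|Q(b)\|$ for all $b\in\mathcal B$.*

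*Proof.* Suppose not. Then there are $b_\nu\in\mathcal B$, with distribution functions $F_\nu$ and densities $f_\nu$, such that
$$\epsilon_\nu=\|(F_\nu-F)/f\|_\infty>0,\qquad\|Q(b_\nu)\|=o(\epsilon_\nu).$$
Put $g_\nu=(F_\nu-F)/(\epsilon_\nu f)$. Then $\|g_\nu\|_\infty=1$, and $g_\nu$ vanishes at $t=0$ and $t=t_0$.

*Step 1: linearization.* By the Arzelà–Ascoli theorem, every subsequence of $F_\nu$ has a further subsequence that converges in $C^2$. Its limit makes (5) vanish, so by Appendix A and continuity it equals $F$ on $\mathcal S$. Thus $\epsilon_\nu\to0$. The third time derivatives are bounded, so interpolation gives $\|f_\nu-f\|_\infty\le C\epsilon_\nu^{2/3}$. Quadratic remainders are therefore $o(\epsilon_\nu)$.

For a function $g$ that is Lipschitz in time and vanishes at both ends, define
$$\eta=-(fg)'/f,\qquad e(t)=f(t)g(t)+F(t)\eta(t)=\int_0^{t_0}\eta(t\vee v)\,dF(v),$$
$$\mathcal Lg(s,t)=w_1\{\eta_1(s)-\eta_1(t)\}-w_2\{e_2(s)-e_2(t)\}.$$
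For $\tilde F=F_\nu$ and $g=g_\nu$ we have, uniformly, $r=1+\epsilon_\nu\eta+o(\epsilon_\nu)$ and $\mathcal Tr=1+\epsilon_\nu e+o(\epsilon_\nu)$. It follows from (5) that
$$\sup_\omega\Big|E\Big[I\{(X_1,X_2)\in\mathcal R\}\int_0^{\sigma_1}\!\!\int_0^\tau\mathcal Lg_\nu\,dt\,ds\Big]\Big|\to0.\tag{6}$$

*Step 2: integration by parts.* By (C2), $w_1$ and $w_2$ are uniformly Lipschitz in $(s,t)$. Put $\bar w_j(s)=\int_0^{t_0}w_j(s,t)\,dt$. Writing $\eta=-g'-gf'/f$ and integrating by parts, we obtain
$$\int_0^\sigma\!\!\int_0^{t_0}\mathcal Lg\,dt\,ds=-\bar w_1(\sigma)g_1(\sigma)+\bar w_2(\sigma)F_2(\sigma)g_2(\sigma)+\mathcal Kg(\sigma),\tag{7}$$
where
$$\mathcal Kg(\sigma)=\sum_{j=1}^2\int_0^{t_0}k_j(\sigma,v)\,g_j(v)\,dv .$$
Each kernel $k_j$ depends on $(Z_1,Z_2)$ and is a sum of two parts. The terms of $\mathcal Lg$ evaluated at $s$ contribute $I(v\le\sigma)$ times a bounded function of $v$. The terms evaluated at $t$ contribute the integral over $s\in[0,\sigma]$ of a bounded function of $(s,v)$. Hence $\sigma\mapsto k_j(\sigma,\cdot)$ is uniformly Lipschitz into $L^1[0,t_0]$. The kernels vanish at $\sigma=0$. They also vanish at $\sigma=t_0$, where the two parts cancel by symmetry of $w_j$.

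*Step 3: the weak limit is zero.* Along a subsequence, $g_\nu$ converges weak-star to some $g$ in $L^\infty(dt\otimes P_{Z_1})$. In (6), take $\tau=t_0$ and average over constant values of $\sigma_1$. By (7),
$$\bar w_1g_1-\bar w_2F_2g_2=\mathcal Kg$$
for almost every time and covariate pair. The equation with the members interchanged also holds. By (4), these two equations form a uniformly invertible linear system for $(g_1,g_2)$, with Lipschitz coefficients. Their right sides are Lipschitz and vanish at both ends. Thus $g_1$ and $g_2$ have Lipschitz versions that vanish at both ends.

Every smooth function with compact support in $(0,t_0)^2$ is a signed mixture of indicators of sets $[0,\sigma]\times[0,\tau]$. Apply (6) to such a function, integrate by parts, and pass to the weak limit. Since $g$ is Lipschitz, the integration by parts can be reversed. This gives $\mathcal Lg=0$ almost everywhere.

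Let osc denote essential oscillation in time. The integral formula for $e$ gives $\operatorname{osc}e_2\le\operatorname{osc}\eta_2$. Hence $\mathcal Lg=0$ and (4) imply $\operatorname{osc}\eta_1\le\bar\pi\operatorname{osc}\eta_2$. The interchanged inequality holds too, so $\eta_1$ and $\eta_2$ are constant in time. Since $\int\eta\,dF=0$, they vanish. Therefore $g=0$.

*Step 4: contradiction with $\|g_\nu\|_\infty=1$.* Choose $(t_\nu,z_\nu)$ with $z_\nu\in\mathcal S$ and $|g_\nu(t_\nu\mid z_\nu)|=1$. Passing to a subsequence, assume that $z_\nu\to z^*$ and that the sign is constant. The two signs are treated alike, so take it positive. Put $\lambda_\nu=1-F(t_\nu\mid z_\nu)$ and
$$s_\nu(z)=t_0-e^{\beta(\lambda_\nu)^\top z},\qquad\tilde s_\nu(z)=t_0-e^{b_\nu(\lambda_\nu)^\top z},\qquad\delta_\nu=b_\nu(\lambda_\nu)-\beta(\lambda_\nu).$$
The density bounds give, for all $b\in\mathcal B$ and $z\in\mathcal S$,
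$$\lambda/L\le e^{b(\lambda)^\top z}\le L\lambda.\tag{8}$$
We have $F(s_\nu)=F_\nu(\tilde s_\nu)=1-\lambda_\nu$, and $f_\nu/f\to1$ uniformly. Hence $s_\nu-\tilde s_\nu=o(\lambda_\nu)$, and (8) shows that $\delta_\nu^\top z\to0$ uniformly on $\mathcal S$. By the mean value theorem, uniformly on $\mathcal S$,
$$g_\nu\{s_\nu(z)\mid z\}=\{1+o(1)\}\frac{s_\nu(z)-\tilde s_\nu(z)}{\epsilon_\nu}=\{1+o(1)\}\frac{e^{\beta(\lambda_\nu)^\top z}\,\delta_\nu^\top z}{\epsilon_\nu}.$$

The set $\mathcal S$ spans $\mathbb R^{d+1}$. So (8) bounds the slopes in $\beta(\lambda_\nu)$, and $|g_\nu|\le1$ then bounds $\lambda_\nu\delta_\nu/\epsilon_\nu$. The last fraction is therefore Lipschitz in $z$, uniformly in $\nu$. Consequently
$$g_\nu\{s_\nu(z)\mid z\}\ge1-C|z-z_\nu|-o(1),\qquad z\in\mathcal S.$$

In (6), take $\gamma=\beta(\lambda_\nu)$ and $\tau=t_0$. Let $\mathcal R$ restrict only the first member, to a cube of fixed radius $\delta$ around $z^*$. This event has positive probability. By (4), the first two terms of (7) contribute at most
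$$-\{1-\bar\pi-C\delta-o(1)\}\,c_0t_0\,P\{(X_1,X_2)\in\mathcal R\},$$
which stays below a negative constant when $\delta$ is small.

The contribution of $\mathcal Kg_\nu$ tends to zero. Indeed, the kernels $k_j\{t_0-e^{\beta(\lambda)^\top Z_1},\cdot\}$ depend continuously on $\lambda\in[0,1]$ in $L^1(dv\otimes P)$, so they form a compact set. The bounded sequence $g_\nu$ converges weak-star to zero, and this convergence is uniform on compact sets. We have contradicted (6). ∎

*Proof of part 2 of Theorem 1.* We use three facts from van der Vaart and Wellner (1996, Sections 2.6, 2.7 and 2.10). Bounded VC classes are Donsker. So are Hölder balls on a bounded convex set when their order exceeds half the dimension. Finite sums and products of bounded Donsker classes are Donsker.

The functions $1/f_b$ and $F_b/f_b$ lie in a Hölder ball of order $q-1>(d+1)/2$. The other ingredients of $\psi$ are bounded VC classes. Hence
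$$\sup_{b\in\mathcal B}\|Q_n(b)-Q(b)\|=O_p(n^{-1/2}).\tag{9}$$
Since $Q(\beta)=0$ and $\|Q_n(\hat\beta)\|\le\|Q_n(\beta)\|+n^{-1}$, we obtain $\|Q(\hat\beta)\|=O_p(n^{-1/2})$. The density bounds, (8) and Lemma 1 give
$$\sup_\lambda\lambda\,|b(\lambda)-\beta(\lambda)|\le C\|F_b-F\|_\infty\le C\|Q(b)\|,\qquad b\in\mathcal B.\tag{10}$$
Taking $b=\hat\beta$ proves part 2. ∎

*Proof of part 3.* The process $n^{1/2}Q_n(\beta,\cdot)$ has a tight centered Gaussian limit. For a Donsker class, the multiplier process has the same conditional limit as the empirical process (van der Vaart and Wellner, 1996, Theorem 2.9.6).

By interpolation, $\|f_{\hat\beta}-f\|_\infty\to0$ in probability. Asymptotic equicontinuity and $\|Q(\hat\beta)\|=o_p(1)$ therefore allow $\hat\beta$ to replace $\beta$ in the multiplier process.

The norm of a nondegenerate tight centered Gaussian process has a continuous distribution function that is strictly increasing on $(0,\infty)$ (Davydov, Lifshits and Smorodina, 1998, Section 11). In that case the coverage tends to $1-\alpha$. If the limit is degenerate, then $Q_n(\beta)=0$ almost surely and the coverage is one. Finally $\hat c=O_p(n^{-1/2})$, so (9) and (10) bound the size of $\mathcal C$. ∎

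## Appendix C: Structures with the Same Observed Distribution

We first work without covariates, on a time scale $v\in[0,1]$ with landmark 1. Everyone still at risk at time 1 is censored there. The distribution of an observation is then determined by the density of observed events and the at-risk function $H(v)=P(Y\ge v)$.

To introduce covariates, choose a vector $a$ with nonzero entries such that $|a^\top x|\le1/2$ on the covariate set. In a cluster with covariate $x$, transform event and censoring times by
$$t=t_0-t_0(1-v)\exp(v\,a^\top x).\tag{11}$$
This is a smooth increasing bijection from $[0,1]$ to $[0,t_0]$, and its derivative is bounded above and away from zero. Suppose that the $(1-\lambda)$-quantile of the event time on the $v$ scale, given failure by time 1, is the same number $v_\lambda$ in every cluster. Then (1) holds with
$$\beta(\lambda)=\big(\log t_0+\log(1-v_\lambda),\ v_\lambda a^\top\big)^\top.\tag{12}$$
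It therefore suffices to construct structures with different values of $v_\lambda$.

*Proof of part 1 of Theorem 2.* In the first structure, let $F(v)=v$ and $G(v)=e^{-v}$. Let $p$ equal $1/3$ or $2/3$ with equal probability. The event density is $e^{-v}/2$, and $H(v)=e^{-v}(1-v/2)$.

For the second structure, take $\tilde F(v)=v+\theta v(1-v)$ with a small $\theta>0$, and define
$$\tilde A=\frac{e^{-v}}{2\tilde F'},\qquad\tilde B=H+\tilde F\tilde A,\qquad\Gamma_1=2\tilde B-3\tilde A,\qquad\Gamma_2=3\tilde A-\tilde B.$$
At $\theta=0$, both $\Gamma_k$ equal $e^{-v}/2$. For small $\theta$ they are therefore positive and decreasing. Moreover, $\Gamma_1(0)+\Gamma_2(0)=1$.

With probability $\Gamma_k(0)$, set $p=k/3$ and $G=\Gamma_k/\Gamma_k(0)$. Then $E(pG)=\tilde A$ and $E(G)=\tilde B$. The event density is $\tilde A\tilde F'=e^{-v}/2$, and the at-risk function is $\tilde B-\tilde F\tilde A=H$. The observed distributions agree, while $\tilde F(v)>F(v)$ throughout $(0,1)$. Apply (11) and (12). ∎

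**Lemma 2.** *Let $J=(v_1,v_1+\ell)$ have its closure in $(0,1)$, let $m\ge1$, and put $\epsilon=\ell\,3^{-m}/2$. There are two structures, indexed by $\pm$, with the following properties.*

1. *Given the cluster effect, the $m$ members are independent and identically distributed, with independent censoring.*
2. *In every cluster the event survival function is $e^{-v}$ before $J$ and $e^{-v\mp\epsilon}$ after $J$.*
3. *The event hazards lie in $[1/4,3]$. The censoring hazards on $[0,1)$ are bounded by a constant that depends only on $J$.*
4. *The observed cluster has the same distribution under both structures.*

*Proof.* Let the cluster effect $\phi$ be uniform on $[0,2\pi)$. Put
$$\vartheta=\phi+2\pi(v-v_1)/\ell,\qquad\chi(v)=\min(v/v_1,1),$$
$$H_\phi(v)=e^{-\kappa v}\{1-\tfrac35\chi(v)\cos\vartheta\}.$$
Let the event hazard $h_\phi^\pm$ equal 1 outside $J$. On $J$, set
$$h_\phi^\pm(v)=\frac{\tfrac45\{1\pm\tfrac12\cos(m\vartheta)\}}{1-\tfrac35\cos\vartheta}.$$
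These hazards lie in $[1/4,3]$. Define the censoring hazard as $-H_\phi'/H_\phi-h_\phi^\pm$. For a sufficiently large $\kappa$ depending only on $J$, it is nonnegative and bounded. Since $H_\phi(0)=1$, the at-risk function is $H_\phi$ under both signs. This gives properties 1 and 3.

As $v$ crosses $J$, the angle $\vartheta$ makes exactly one full turn. The Poisson kernel expansion
$$\frac{4/5}{1-\frac35\cos\vartheta}=1+2\sum_{k\ge1}3^{-k}\cos(k\vartheta)$$
shows that $\int_Jh_\phi^\pm=\ell\pm\epsilon$ for every $\phi$. This proves property 2.

The density of observed events is $H_\phi$ outside $J$. On $J$ it equals
$$\tfrac45e^{-\kappa v}\{1\pm\tfrac12\cos(m\vartheta)\}.$$
The density of censored observations is $-H_\phi'$ minus the event density, and there is an atom $H_\phi(1)$ at time 1. The distribution of one observation can therefore be written as $P_\phi\pm E_\phi$. As a function of $\phi$, $P_\phi$ contains only the frequencies $0$ and $\pm1$, while $E_\phi$ contains only the frequencies $\pm m$.

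Expand $(P_\phi\pm E_\phi)^{\otimes m}$. Terms with an even number of factors $E_\phi$ do not depend on the sign. In a term with an odd number of them, these factors contribute a frequency of absolute value at least $m$. The remaining factors contribute at most $m-1$ in absolute value. Such a term has no zero frequency, so its integral over $\phi$ vanishes. This proves property 4. ∎

*Proof of part 2 of Theorem 2.* Choose $v_1\in(0,1)$ so that $(1-e^{-v_1})/(1-e^{-1})$ lies in an open interval containing no point $1-\lambda$ with $\lambda\in\Lambda$. Take $\ell$ small and apply Lemma 2. For both signs and all $m$, the conditional distribution function given failure by time 1 maps the closure of $J$ into that interval.

Every required quantile thus lies outside $J$ and is the same in all clusters. According as it lies before or after $J$, it satisfies
$$e^{-v_\lambda^\pm}=\lambda+(1-\lambda)e^{-1\mp\epsilon}\qquad\text{or}\qquad e^{-v_\lambda^\pm}=\lambda e^{\pm\epsilon}+(1-\lambda)e^{-1}.\tag{13}$$
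In either case, $|v_\lambda^+-v_\lambda^-|\ge c\,\lambda(1-\lambda)\epsilon$. Equations (11) and (12) give the stated separation of the coefficients. Property 3 of Lemma 2 gives (C1), (C2) and membership in $\mathcal P_L$, with $L$ independent of $m$. ∎

## Appendix D: Minimax Rate at a Single Level

*Proof of part 1 of Theorem 3.* Under the two structures of Theorem 2, the data have identical distributions for every $n$. Under one of them, any estimator has error at least $c3^{-m}$ with probability at least $1/2$.

For the other term, take no censoring before time 1. Let the hazard on the $v$ scale be $1\pm(nm)^{-1/2}/2$ on $J$ and 1 elsewhere. Equation (13) holds with $\epsilon=\ell(nm)^{-1/2}/2$, so the coefficients differ by at least $c(nm)^{-1/2}$. The squared Hellinger distance per subject is $O\{(nm)^{-1}\}$, and the affinity of the two samples is bounded away from zero. Le Cam's two-point bound gives an error of at least $c(nm)^{-1/2}$ with probability bounded away from zero. The larger of the two bounds proves part 1. ∎

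*Proof of part 2.* We use the redistribution interpretation of Kaplan–Meier weights (Efron, 1967) and a martingale argument of the kind in Gill (1980). Let $a_j$ be a function of $(T_j,Z_j)$ that vanishes for $T_j>t_0$ and satisfies $|a_j|\le1$. Within one cluster, put $D=\sum_ja_j(W_j-1)$. We first show that
$$|E(D\mid U)|\le Cme^{-cm},\qquad E(D^2\mid U)\le Cm.\tag{14}$$

Condition on $U$ and all event times, and give each member initial weight one. When a member is censored before $t_0$, divide that member's weight equally among the others at risk. The weight of a member with an observed event before $t_0$ is then $W_j$.

Suppose $R\ge2$ members are at risk. They have a common weight, which is at most $m/R$. If member $k$ is censored, the weighted sum of the $a_j$ changes by that weight times
$$(R-1)^{-1}\sum_{j\ne k,\ j\text{ at risk}}a_j-a_k .$$
These changes sum to zero over the members $k$ at risk, all of whom have the same censoring hazard. The weighted sum is therefore a martingale when it is stopped as soon as fewer than two members remain at risk.

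Let $R_0=\sum_jI(Y_j\ge t_0)$. The martingale has at most $m$ jumps, each bounded by $2m/(R_0\vee1)$. Stopping changes its final value only if $R_0\le1$, and then by at most $2m$. Given $U$, the count $R_0$ is a sum of independent indicators with means at least $1/L$. Chernoff's inequality gives $P\{R_0\le m/(2L)\mid U\}\le e^{-m/(8L)}$. Hence
$$P(R_0\le1\mid U)\le Ce^{-cm},\qquad E\{(R_0\vee1)^{-2}\mid U\}\le Cm^{-2},$$
and (14) follows.

Now take $n,m\to\infty$ and any sequence of structures in $\mathcal P_L$. Let $\epsilon\to0$ with $\epsilon/\{(nm)^{-1/2}+e^{-cm}\}\to\infty$, where $c$ is as in (14). Put $u_{ij}=\log(t_0-T_{ij})-\beta(\lambda)^\top Z_{ij}$ for $T_{ij}<t_0$, and consider the convex function
$$\mathbb D_n(y)=\frac1{nm\epsilon^2}\sum_{i,j}W_{ij}\{\rho_\lambda(u_{ij}-\epsilon y^\top Z_{ij})-\rho_\lambda(u_{ij})\}.$$
For fixed $y$, the differences of check functions are bounded by $C\epsilon$. By (14), replacing $W_{ij}$ by $I(T_{ij}\le t_0)$ changes $\mathbb D_n(y)$ by $o_p(1)$.

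Given $U$ and failure by $t_0$, the variable $u_{ij}$ has $\lambda$-quantile zero. Its density is bounded above and below near zero, and the failure probability is at least $t_0/L$. Thus each uncensored summand has conditional mean between $c\epsilon^2(y^\top Z_{ij})^2$ and $C\epsilon^2|y|^2$. The variance of the uncensored version of $\mathbb D_n(y)$ is $O\{(nm\epsilon^2)^{-1}+n^{-1}\}$. Consequently
$$\mathbb D_n(y)=D_n(y)+o_p(1),$$
where $D_n$ is deterministic and convex, and $c|y|^2\le D_n(y)\le C|y|^2$ for $|y|\le2$ and large $n$.

Every subsequence has a further subsequence along which $D_n$ converges on $\{|y|<2\}$. Pointwise convergence in probability of convex functions on an open convex set is uniform on compact subsets (Pollard, 1991). With probability tending to one, $\mathbb D_n$ is therefore positive on the unit sphere. Since $\mathbb D_n(0)=0$, convexity gives $|\check\beta-\beta(\lambda)|<\epsilon$. The sequences of structures and of $\epsilon$ were arbitrary, which proves the uniform rate. ∎
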